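# The computational price of honest group inference for high-dimensional single index model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to test whether a group of $d$ predictors enters a single index model with unknown link, when the group coefficients may be dense and the other $p-d$ coefficients are $s$-sparse. The predictors are sub-Gaussian, satisfy the linearity condition, and have an unknown well-conditioned covariance. For $p\ge n$ and a given $s\le cn/\log p$, we construct an honest polynomial-time rank test whose squared Euclidean separation is, up to logarithms,

$$\frac{\sqrt d}{n}+\frac sn\min\Big\{1,\frac{s\sqrt d}{n}\Big\}.$$

It needs no moment of the error and no sparsity of the precision matrix. Our lower bounds assume that $d\le n^2$ and that $p-d$ exceeds $s^2$ by a power of $p$. Under the bipartite planted clique conjecture, and for polynomially related $n,d,p$, no polynomial-time test improves this rate by more than logarithms, even in the Gaussian linear model. Unrestricted tests can do polynomially better. At $d=s=n^{2/3}$ they reach separation $n^{-1/3}$, against $n^{-1/6}$ in polynomial time, up to logarithms. For $d\le s$ we give a test for every intermediate running time, and match its rate up to constants by an unconditional low-degree lower bound.

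## 1 Introduction

Scientific questions about high-dimensional data often concern a group of predictors, such as a gene pathway, whose members have small individual effects. The group must then be tested after adjusting for many other predictors. For one coefficient in a linear model this problem is well understood. Debiasing [23] removes the effect of an $s$-sparse nuisance when $s\ll\sqrt n/\log p$, and [5] showed that the optimal accuracy under unknown covariance is $n^{-1/2}+s\log p/n$. That accuracy is attained in polynomial time.

Let $Y\in\mathbb R$ be a response and $X\in\mathbb R^p$ a predictor vector. We work with the general single index model (SIM)

$$Y=g(X^\top\beta,\epsilon),\qquad \epsilon\perp X,\tag{1.1}$$

where $g$ and the law of $\epsilon$ are unknown. For a given set $\mathcal G$ of size $d$, the group inference problem is

$$\mathbb H_0:\beta_{\mathcal G}=0\qquad\text{versus}\qquad\mathbb H_1:\beta_{\mathcal G}\ne0.\tag{1.2}$$

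Our starting point is the work of Yang, Shi, Guo and Zou [22]. Building on [14], [9] and [17], they transformed the response by its distribution function and obtained an asymptotically honest test of (1.2) with no moment condition on $\epsilon$. Like [24], they used a maximum statistic, which is aimed at a few large coefficients. They required $\beta$, and the regression of each predictor on the others, to have sparsity $o(\sqrt n/(\log p\log d))$.

Dense alternatives have been studied mainly in linear models. Without a nuisance, the detection boundary in Euclidean norm is $d^{1/4}n^{-1/2}$ [12]. We call this the oracle rate. With a nuisance, [16] and [18] gave $\chi^2$ procedures for groups smaller than the sample size. The test of [11] allows any group size and detects signals larger than $n^{-1/4}$ when the whole vector has sparsity $O(\sqrt n/\log p)$. The score tests of [21] reach the oracle rate when $s(\log p)^{3/2}=o(\sqrt n)$, provided that the group is weakly correlated with the other predictors or has a sparse regression on them.

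These results leave open what a feasible group test can achieve for general $d$ and $s$. We show that the answer is governed by a computational obstruction that is absent for one coefficient. Put $L=\log p$ and $k=sL$, and for $L\le D\le k$ define

$$\rho_D^2=\frac{\sqrt d}{n}+\frac kn\min\Big\{1,\frac kn\sqrt{1+\frac dD}\Big\},\qquad
\bar\rho_D^2=\rho_D^2+\frac kn\min\Big\{1,\frac{dL}n\Big\}.\tag{1.3}$$

The parameter $D$ plays the role of the logarithm of the running time. Our contributions are as follows.

- Under the design conditions of Section 2, with $p\ge n$ and $k\le cn$, we construct an honest rank test with running time $e^{O(D)}$ and separation $O(\bar\rho_D)$. The choice $D=L$ gives a polynomial-time test with separation $O(L^{3/8}\rho_L)$ for every group size. Its main ingredient is an online orthogonalization that works for a dense precision matrix.

- Under the bipartite planted clique conjecture and the scaling conditions of Theorem 3.3, no polynomial-time test attains separation $\rho_L/L^3$. Consequently $\sqrt{n\vee d}$ is, up to subpolynomial factors, the largest sparsity at which such a test attains the oracle rate.

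- When $d\le n^2$ and $p-d$ exceeds $s^2$ by a power of $p$, statistics of degree $D$ in the nuisance predictors need separation of order $\rho_D$. At $D=k$ this holds for all tests. For $d\le s$, the bound matches our test up to constants for every $D$ in $[L,k]$.

To our knowledge, the polynomial-time rate and this trade-off are new even for the Gaussian linear model. The closest computational result is [20], which treats one linear functional $\xi^\top\beta$ with a given loading, using low-degree bounds and a reduction from sparse canonical correlation. In (1.2) the direction of the signal is unknown, and the difficulty comes from searching for it.

Several tools are borrowed. The orthogonalization combines approachability [3], matrix exponential weights [1], and a semidefinite relaxation in the spirit of [6]. Predictable debiasing weights were used for adaptive designs in [7]. The hard instances are related to those of [5] and [10], and the reduction uses techniques from [2], [15] and [4]. The low-degree method is surveyed in [13], and [8] obtained an analogous time trade-off for sparse principal components.

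**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\operatorname{sym}(A)=(A+A^\top)/2$. The sub-Gaussian and sub-exponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are as in [19], whose standard inequalities we use freely. We put $q=p-d$ and assume throughout that $p\ge n\ge3$ and $1\le s\le q$. The $n$ observations are i.i.d. Running times refer to real arithmetic with Gaussian sampling and standard matrix factorizations.

## 2 Group inference based on online orthogonalization

Order the predictors so that $X=(W,Z)$, where $W=X_{\mathcal G}\in\mathbb R^d$ and $Z\in\mathbb R^q$. Fix $K\ge3$. Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy two conditions.

**(C1)** $\mathbb EX=0$, $\|v^\top X\|_{\psi_2}\le K\|v\|$ for all $v$, and $\Sigma=\mathbb E(XX^\top)\succeq K^{-2}I$.

**(C2)** Model (1.1) holds with $\|\beta_{\mathcal G^c}\|_0\le s$, and $\mathbb E(X\mid X^\top\beta)$ is linear in $X^\top\beta$.

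Condition (C1) implies $\Sigma\preceq K^2I$. The last part of (C2) is the linearity condition. For bounded $h$, define $\beta_h=\Sigma^{-1}\mathbb E\{Xh(Y)\}$.

**Proposition 2.1** ([14]). *For every law in $\mathcal P$ and every bounded $h$, $\beta_h$ is a scalar multiple of $\beta$.*

Indeed, $\mathbb E\{Xh(Y)\}=\mathbb E\{\mathbb E(X\mid X^\top\beta)h(Y)\}$, and the inner expectation is parallel to $\Sigma\beta$.

As in [22], we measure the signal by $\beta_F$, where $F$ is the distribution function of $Y$. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ for which (C2) holds with $\beta_{\mathcal G}=0$. Let $\mathcal P_1(\rho)$ consist of those with $\|\beta_{F,\mathcal G}\|\ge\rho$.

Write $\Sigma_W=\mathbb E(WX^\top)$ and $\Sigma_Z=\mathbb E(ZX^\top)$. We look for a bounded matrix $A\in\mathbb R^{p\times d}$ such that $A^\top X$ stays correlated with $W$ but is nearly uncorrelated with sparse combinations of $Z$. In a SIM the residual $h(Y)-X^\top\beta_h$ is only uncorrelated with $X$, so we cannot condition on the design. We therefore need these properties for the population matrices $\Sigma_WA$ and $\Sigma_ZA$.

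The following heuristic explains the construction. One can hope to make each row of $\Sigma_ZA$ have squared length $d/n$. If $s$ such rows are aligned, they form a matrix of squared norm $sd/n$. Rows of pure noise have inner products of order $\sqrt d/n$, which gives the smaller bound $(d+s\sqrt d)/n$. We therefore control inner products between rows.

Fix $D\in[L,k]$ and let $\ell=\lfloor D/L\rfloor$. Let $\mathcal V$ be the set of normalized nonzero $\ell$-sparse points of $(2\sqrt\ell)^{-1}\mathbb Z^q$ of length at most $5/4$. This set is symmetric and has at most $(Cp)^\ell$ elements. It contains a $1/2$-net of every $\ell$-dimensional coordinate sphere, so its convex hull contains every $\ell$-sparse vector of length at most $1/2$. For $D=L$ it is $\{\pm e_1,\dots,\pm e_q\}$.

For a probability vector $w$ on $\mathcal V^2$, put $P(w)=\sum_{v,v'}w_{vv'}\operatorname{sym}(vv'^\top)$. With $\kappa=\sqrt{D/(d+D)}$, let

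$$\mathcal W=\{w:P(w)\succeq0,\ \operatorname{tr}P(w)\le\kappa\}.$$

The uniform vector $\pi$ belongs to $\mathcal W$, because $P(\pi)=0$. For $R\in\mathbb R^{q\times d}$ define

$$\Phi(R)=\max_{w\in\mathcal W}\big[\eta\operatorname{tr}\{R^\top P(w)R\}-\mathrm{KL}(w\|\pi)\big].\tag{2.4}$$

We take $m=\lfloor n/5\rfloor$, $\eta=c_2\kappa/m$ and $\eta'=c_2/(d+\log n)$, where $c_2>0$ is a small constant depending on $K$.

**Algorithm 1: Online orthogonalization**

*Input:* $X_1,\dots,X_m$. Start from $R_0=0\in\mathbb R^{q\times d}$ and $H_0=0\in\mathbb R^{d\times d}$. For $t=1,\dots,m$:

1. Let $w_t$ attain $\Phi(R_{t-1})$, and put $\psi_t=\exp\{\Phi(R_{t-1})-Dt/m\}$.
2. Set
$$Q_t=\begin{pmatrix}\eta'd^{-1}e^{H_{t-1}}\\-2\eta\psi_tP(w_t)R_{t-1}\end{pmatrix},\qquad A_t=K^2Q_t(Q_t^\top Q_t)^{-1/2},\qquad M_t=A_t^\top X_t.$$
3. Update $R_t=R_{t-1}+Z_tM_t^\top$ and $H_t=H_{t-1}+\eta'\{\tfrac34I-\operatorname{sym}(W_tM_t^\top)\}$.

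*Output:* $\bar A=m^{-1}\sum_tA_t$.

The upper block of $Q_t$ is positive definite, so $A_t$ is well defined. The accuracy of $\bar A$ will be measured by

$$\omega^2=\frac{dL}n+\frac kn\sqrt{1+\frac dD}.\tag{2.5}$$

Note that $\bar\rho_D^2\asymp\sqrt d/n+(k/n)\min\{1,\omega^2\}$.

**Algorithm 2: Group inference**

*Input:* five disjoint folds $I_1,\dots,I_5$ of size $m$, and $s,K,D,\alpha$.

1. Let $\hat F$ be the empirical distribution function of $Y$ on $I_1$, and put $h=\hat F-1/2$.
2. With $\lambda=C_1\sqrt{L/n}$, let $\hat\gamma$ minimize $(2m)^{-1}\sum_{i\in I_2}\{h(Y_i)-Z_i^\top x\}^2+\lambda\|x\|_1$ over $x\in\mathbb R^q$.
3. If $\omega\le c_1$, let $A$ be the output of Algorithm 1 on $I_3$, and let $\tilde\gamma$ keep the $s$ entries of $\hat\gamma$ largest in absolute value. Otherwise let $A=(I_d,0)^\top$ and $\tilde\gamma=\hat\gamma$.
4. For $j=4,5$, compute $\hat a_j=m^{-1}\sum_{i\in I_j}A^\top X_i\{h(Y_i)-Z_i^\top\tilde\gamma\}$.
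5. Reject $\mathbb H_0$ if $T=\hat a_4^\top\hat a_5>C_2\bar\rho_D^2$.

**Remark 2.1.** The responses enter only through their ranks. Problem (2.4) has $e^{O(D)}$ variables, one semidefinite constraint and a strongly concave objective. Mixing $\pi$ with weight $\kappa/2$ spread evenly over the pairs $(e_j,e_j)$ gives a strictly feasible point. The ellipsoid method therefore finds the value, and the maximizer in $\ell_1$ norm, to accuracy $n^{-2}$ in time $e^{O(D)}$. The proof of Theorem 3.1 allows this error.

## 3 Theoretical properties

### 3.1 Orthogonalization error bound

**Theorem 3.1.** *Assume (C1) and let $\alpha\in(0,1/2)$. There are constants $c,C>0$, depending only on $(K,\alpha)$, such that the following holds when $\omega\le c$. We have $\|\bar A\|\le K^2$. Moreover, for each fixed $b\in\mathbb R^d$ and each fixed $2s$-sparse $\Delta\in\mathbb R^q$, with probability at least $1-\alpha/4$,*

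$$\|(\Sigma_W\bar A)^\top b\|\ge\tfrac12\|b\|,\qquad\|(\Sigma_Z\bar A)^\top\Delta\|\le C\omega\|\Delta\|.$$

The theorem does not say that $\bar A$ estimates any part of $\Sigma^{-1}$. The update in Algorithm 1 has the right drift for every $\Sigma\succeq K^{-2}I$, which is why no sparsity of $\Sigma^{-1}$ is needed.

### 3.2 Size and power analysis

**Theorem 3.2.** *Let $\alpha\in(0,1/2)$. There are positive constants $c_0,c_1,C_1,C_2,C_3$, depending only on $(K,\alpha)$, such that if $k\le c_0n$ and $L\le D\le k$, then Algorithm 2 runs in time $e^{O(D)}$ and satisfies*

$$\sup_{\mathcal P_0}\Pr(\text{reject})\le\alpha,\qquad\inf_{\mathcal P_1(C_3\bar\rho_D)}\Pr(\text{reject})\ge1-\alpha.$$

*For $D=L$ the running time is polynomial in $p$.*

**Remark 3.1.** If $d\le s$, then $dL\le k$, and $\bar\rho_D\asymp\rho_D$ for every $D$. For general $d$, the inequality between arithmetic and geometric means gives

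$$\rho_L^2\ge\frac kn\min\{1,L^{-1/4}\sqrt{d/n}\}.$$

Hence $\bar\rho_L\asymp\rho_L$ when $d\le n/L^{5/2}$ or $d\ge n\sqrt L$. In all cases $\bar\rho_L^2\le2L^{3/4}\rho_L^2$.

### 3.3 Computational and statistical lower bounds

In the problem $\mathrm{BPC}(N_1,N_2,s_1,s_2)$ one observes an $N_1\times N_2$ matrix of signs. Under the null hypothesis the entries are independent and uniform. Under the alternative, a uniformly chosen $s_1\times s_2$ submatrix is then set to $+1$. We use the following form of the bipartite planted clique conjecture; see [4]. All parameter sequences are taken to be computable in polynomial time.

**Assumption BPC.** If $N_1,N_2\to\infty$ are polynomially related, $s_1=o(\sqrt{N_1})$ and $s_2=o(\sqrt{N_2})$, then the two error probabilities of any randomized polynomial-time test sum to at least $1-o(1)$.

Both lower bounds assume, for a fixed $\nu\in(0,1)$, that

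$$k\le n,\qquad d\le n^2,\qquad p-d\ge s^2p^\nu.\tag{3.6}$$

**Theorem 3.3.** *Suppose that Assumption BPC and (3.6) hold, with $d\ge n^\nu$ and $p\le n^{1/\nu}$. Then every randomized polynomial-time test satisfies*

$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal P_0}\Pr(\text{reject})+\sup_{\mathcal P_1(\rho_L/L^3)}\Pr(\text{accept})\Big\}\ge1.$$

*This remains true when both classes are restricted to linear models with Gaussian predictors and Gaussian errors.*

The next result needs no conjecture. We say that a statistic has *nuisance degree at most $D$* if it is a polynomial of degree at most $D$ in the entries of $Z_1,\dots,Z_n$, with coefficients that are arbitrary functions of $(W_i,Y_i)_{i\le n}$. In particular, it may use ranks or any other transformation of the responses.

**Theorem 3.4.** *For $\nu,\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ under (3.6). For each $D\in[L,k]$ there are a Gaussian law in $\mathcal P_0$ and a prior on Gaussian linear models in $\mathcal P_1(c\rho_D)$, with sample expectations $\mathbb E_0$ and $\mathbb E_1$, such that*

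$$|\mathbb E_1f-\mathbb E_0f|\le\delta\sqrt{\operatorname{Var}_0(f)}\tag{3.7}$$

*for every $f$ of nuisance degree at most $D$ that is square-integrable under both sample laws. If $D=k$, then (3.7) holds with no restriction on the degree. Thus no test of level $\alpha$ has power above $\alpha+\delta$ uniformly over $\mathcal P_1(c\rho_k)$.*

For $D<k$, (3.7) is a theorem about polynomials. It is evidence, and not a proof, that time $e^{o(D)}$ is insufficient.

We record three consequences. Each uses $k\le c_0n$, and each lower bound is subject to the conditions of the theorem it comes from.

**The gap.** For $d\le s$, Theorems 3.2 and 3.4 give the minimax separation

$$\rho_k\asymp\frac{d^{1/4}}{\sqrt n}+\frac{s\log p}n.$$

By Theorems 3.2 and 3.3, the best polynomial-time separation is, up to logarithms,

$$\frac{d^{1/4}}{\sqrt n}+\min\Big\{\frac{d^{1/4}s}n,\sqrt{\frac sn}\Big\}.$$

For $d=s=\lfloor n^{2/3}\rfloor$ and $p=n^2$, these are $n^{-1/3}$ and $n^{-1/6}$ up to logarithms.

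**The oracle rate in polynomial time.** If $sL^{3/2}\le\sqrt{n\vee d}$, then $\bar\rho_L\asymp d^{1/4}n^{-1/2}$, whatever the group size. If $s\ge n^\varepsilon\sqrt{n\vee d}$ for a fixed $\varepsilon>0$, then $\rho_L^2\ge n^\varepsilon\sqrt d/n$, and Theorem 3.3 excludes the oracle rate.

**The time needed beyond that sparsity.** Suppose that $k^2\le n\sqrt d$ and $kL\sqrt d\le n$. Then $D_*=L\vee(k^4/n^2)$ lies in $[L,k]$, and $\bar\rho_{D_*}\asymp d^{1/4}n^{-1/2}$. The oracle rate is therefore attained in time

$$p^{O(1)}\exp\{O((s\log p)^4/n^2)\}.$$

If $L\le D=o(k^4/n^2)$, then $\rho_D$ is of larger order than the oracle rate. Theorem 3.4 thus identifies the same exponent as the necessary degree.

## 4 Discussions

Under Assumption BPC and the stated scaling, we have determined the polynomial-time separation rate of honest group inference up to logarithms. The upper bound allows any link and any error law, while the lower bounds use Gaussian linear models. Robustness therefore costs at most logarithms in this rate.

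Some limitations remain. When $d>s$ and $D$ is large, the last term of $\bar\rho_D^2$ can dominate, and we do not determine the rate there. Assumption BPC concerns unbalanced matrices, and we do not derive it from the balanced planted clique conjecture. Our test takes $s$ and $K$ as inputs, uses conservative constants, and solves many semidefinite programs. We make no claim about its practical speed.

## A Appendix

Generic constants in the upper bounds depend only on $K$ and $\alpha$. Those used to choose $c_2$ depend only on $K$.

### A.1 Proofs of theorems

**The proof of Theorem 3.1.** Put $\bar d=d+D$. By taking $c$ small, we may assume that $n$ is large, $\bar d\le m$, $|\mathcal V|\le e^{2D}$, and $(d+\log n)\log n/n$ is as small as needed.

Each $A_t$ has norm $K^2$, so $\|\bar A\|\le K^2$. The matrix $A_t$ is determined by $X_1,\dots,X_{t-1}$. Write $\mathbb E_{t-1}$ for expectation given these variables. Conditionally, $W_t$ and $M_t$ are sub-Gaussian vectors in $\mathbb R^d$ with bounded constants. Hence, for $B=C(d+\log n)$, the event

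$$\mathcal E_t=\{\|W_t\|^2\vee\|M_t\|^2\le B\}$$

has probability at least $1-n^{-2}$. Define $\Psi_t=\Psi_t^{(1)}+\Psi_t^{(2)}$, where

$$\Psi_t^{(1)}=e^{\Phi(R_t)-Dt/m},\qquad\Psi_t^{(2)}=d^{-1}\operatorname{tr}e^{H_t}.$$

Then $\Psi_0=2$. If $\Psi_t\le n$, then $\Phi(R_t)\le2D$. Since $\mathrm{KL}(w\|\pi)\le4D$, this gives

$$\eta\operatorname{tr}\{R_t^\top P(w)R_t\}\le6D\qquad\text{for all }w\in\mathcal W.\tag{A.1}$$

We claim that

$$\mathbb E_{t-1}(\Psi_t\mathbf 1_{\mathcal E_t})\le\Psi_{t-1}\qquad\text{on }\{\Psi_{t-1}\le n\}.\tag{A.2}$$

In Steps 1 to 3, write $R=R_{t-1}$, $H=H_{t-1}$ and $P=P(w_t)$, and drop the index $t$ from $A,Q,M,W,Z$. Let $Q_W$ and $Q_Z$ be the two blocks of $Q$.

*Step 1: the first potential.* For $v\in\mathcal V$, put mass $(1+\kappa)/2$ on $(v,v)$ and $(1-\kappa)/2$ on $(v,-v)$. This gives $P(w)=\kappa vv^\top$, so (A.1) implies $\|R^\top v\|^2\le6m\bar d/c_2$.

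On $\mathcal E_t$, the increment $v^\top(R_tR_t^\top-RR^\top)v'$ equals

$$g_{vv'}=(v^\top RM)(v'^\top Z)+(v'^\top RM)(v^\top Z)+(\|M\|^2\wedge B)(v^\top Z)(v'^\top Z).$$

Conditionally on the past,

$$\|\eta g_{vv'}\|_{\psi_1}\le C\eta\big(\sqrt{m\bar d/c_2}+\bar d\big)\le C\sqrt{c_2D/m}.$$

For small $c_2$ it follows that

$$\mathbb E_{t-1}e^{\eta g_{vv'}}\le1+\eta\,\mathbb E_{t-1}g_{vv'}+Cc_2D/m.$$

Because $P\succeq0$ and $\operatorname{tr}P\le\kappa$,

$$\sum_{v,v'}w_{t,vv'}\mathbb E_{t-1}g_{vv'}\le2\langle PR,\Sigma_ZA\rangle+BK^2\kappa.$$

Also $\eta B\kappa\le Cc_2D/m$. For small $c_2$, Lemma A.1 now gives

$$\begin{aligned}\mathbb E_{t-1}(\Psi_t^{(1)}\mathbf 1_{\mathcal E_t})&\le\psi_t\Big\{1+\frac D{2m}+2\eta\langle PR,\Sigma_ZA\rangle\Big\}\\&\le\Psi_{t-1}^{(1)}-\langle Q_Z,\Sigma_ZA\rangle-\frac{\psi_tD}{2m}.\end{aligned}\tag{A.3}$$

The last line uses $\Psi_{t-1}^{(1)}=\psi_te^{D/m}$. Solving (2.4) only to the accuracy of Remark 2.1 changes $Q_Z$, and alters its inner product with $\Sigma_ZA$ by at most $Cn^{-2}\psi_t$ for every $\|A\|\le K^2$. The last term of (A.3) absorbs this error.

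*Step 2: the second potential.* Put $N=H_t-H$. For small $c_2$, $\|N\|\le1$ on $\mathcal E_t$. The matrix $I+N+N^2$ is always positive semidefinite, so

$$e^N\mathbf 1_{\mathcal E_t}\preceq I+N+N^2.$$

For a unit vector $x$,

$$\mathbb E_{t-1}\|\operatorname{sym}(WM^\top)x\|^2\le\tfrac12\mathbb E_{t-1}\{\|W\|^2(M^\top x)^2+\|M\|^2(W^\top x)^2\}\le Cd.$$

Thus $\mathbb E_{t-1}N^2\preceq C\eta'^2dI\preceq(\eta'/4)I$. The Golden–Thompson inequality $\operatorname{tr}e^{H+N}\le\operatorname{tr}(e^He^N)$ yields

$$\mathbb E_{t-1}(\Psi_t^{(2)}\mathbf 1_{\mathcal E_t})\le\Psi_{t-1}^{(2)}+\operatorname{tr}Q_W-\langle Q_W,\Sigma_WA\rangle.\tag{A.4}$$

*Step 3: the choice of $A$.* Let $Q=\sum_j\lambda_jx_jy_j^\top$ be a singular value decomposition. Then $A=K^2\sum_jx_jy_j^\top$, and

$$\langle Q,\Sigma A\rangle=K^2\sum_j\lambda_jx_j^\top\Sigma x_j\ge\sum_j\lambda_j\ge\operatorname{tr}Q_W.$$

Adding (A.3) and (A.4) proves (A.2).

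Stop the process $\Psi_t\prod_{i\le t}\mathbf 1_{\mathcal E_i}$ when it first exceeds $n$. By (A.2), the stopped process is a nonnegative supermartingale with initial value $2$. Markov's inequality and a union bound over the events $\mathcal E_t^c$ give $\Pr(\Psi_m\le n)\ge1-3/n$.

*Step 4: the nuisance directions.* Suppose that $\Psi_m\le n$ and $\|\Delta\|=1$. Split the support of $\Delta$ into at most $3s/\ell$ blocks of size at most $\ell$. The block norms sum to at most $\sqrt{3s/\ell}$. With $\Gamma^2=\max\{1/\kappa,12s/\ell\}$, we can therefore write

$$\Delta/\Gamma=\sum_{v\in\mathcal V}\mu_vv$$

for a probability vector $\mu$. The product $w=\mu\otimes\mu$ has $P(w)=\Delta\Delta^\top/\Gamma^2$, so it belongs to $\mathcal W$. By (A.1) and $sD/\ell\le2k$,

$$\|R_m^\top\Delta\|^2\le6\Gamma^2D/\eta\le Cm(\bar d+k/\kappa)\le Cm^2\omega^2.$$

The difference $R_m^\top\Delta-m(\Sigma_Z\bar A)^\top\Delta$ is the sum of the martingale differences

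$$M_tZ_t^\top\Delta-\mathbb E_{t-1}(M_tZ_t^\top\Delta).$$

Its mean squared norm is at most $Cmd\le Cm^2\omega^2$. Markov's inequality gives the second assertion, with additional failure probability at most $\alpha/8$.

*Step 5: the group directions.* If $\Psi_m\le n$, then $H_m\preceq\log(nd)I$. Hence

$$\frac1m\sum_t\operatorname{sym}(W_tM_t^\top)\succeq\Big(\frac34-\frac{\log(nd)}{\eta'm}\Big)I\succeq\frac58I.$$

For $\|b\|=1$, the difference $m^{-1}\sum_t(b^\top W_t)(M_t^\top b)-b^\top\Sigma_W\bar Ab$ is a martingale average with variance at most $C/m$. So $b^\top\Sigma_W\bar Ab\ge1/2$, with additional failure probability at most $C/n$. This gives the first assertion. For large $n$ the failure probabilities sum to at most $\alpha/4$. ∎

**The proof of Theorem 3.2.** The running time follows from Remark 2.1 and $p\le e^D$.

Condition on $I_1$ and write $\beta_h=(b,\gamma)$. By Proposition 2.1, $\gamma$ is $s$-sparse, and $b=0$ under $\mathcal P_0$. Linear projection is a contraction in $L^2$, so

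$$\|\beta_h\|\le K/2,\qquad\|\beta_h-\beta_F\|^2\le K^2\int(\hat F-F)^2\,dF.$$

The integral has expectation at most $1/(4m)$. With probability at least $1-\alpha/4$, therefore,

$$\|b-\beta_{F,\mathcal G}\|\le Cn^{-1/2}.\tag{A.5}$$

Given the first three folds, $\hat a_4$ and $\hat a_5$ are independent with common mean

$$a=(\Sigma_WA)^\top b+(\Sigma_ZA)^\top(\gamma-\tilde\gamma).$$

Put $\zeta=\min\{1,\omega\}\sqrt{k/n}$. We claim that, with probability at least $1-\alpha/2$,

$$\|\tilde\gamma\|\le C,\qquad\|b\|\le C(\|a\|+\zeta),\qquad\text{and}\quad\|a\|\le C\zeta\ \text{ if }b=0.\tag{A.6}$$

If $\omega>c_1$, this is Lemma A.2. If $\omega\le c_1$, then $\Delta=\gamma-\tilde\gamma$ is $2s$-sparse, and $(b,\Delta)$ is independent of $I_3$. Since $\tilde\gamma$ is a best $s$-sparse approximation of $\hat\gamma$, Lemma A.2 gives

$$\|\Delta\|\le2\|\gamma-\hat\gamma\|\le C(\|b\|+\sqrt{k/n}).$$

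By Theorem 3.1, the first term of $a$ has norm at least $\|b\|/2$, and the second has norm at most $C\omega(\|b\|+\sqrt{k/n})$. This last constant does not depend on $c_1$. Choosing $c_1$ so that $Cc_1\le1/4$ proves (A.6).

When $\|\tilde\gamma\|\le C$, the covariance $\Omega$ of a summand in $\hat a_j$ satisfies $\Omega\preceq CI_d$. The statistic $T$ then has conditional mean $\|a\|^2$ and conditional variance

$$\frac{2a^\top\Omega a}m+\frac{\operatorname{tr}\Omega^2}{m^2}\le C\Big(\frac{\|a\|^2}n+\frac d{n^2}\Big).$$

By Chebyshev's inequality, with conditional probability at least $1-\alpha/4$,

$$\big|T-\|a\|^2\big|\le\tfrac12\|a\|^2+C\sqrt d/n.\tag{A.7}$$

Under $\mathcal P_0$, (A.6) and (A.7) give $T\le C\bar\rho_D^2$, which fixes $C_2$. Under any law in $\mathcal P$, (A.5) to (A.7) give

$$T\ge c\|\beta_{F,\mathcal G}\|^2-C\bar\rho_D^2.$$

A sufficiently large $C_3$ completes the proof. ∎

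**The proof of Theorem 3.3.** Let $P_0\in\mathcal P_0$ be the law under which all coordinates of $(W,Z,Y)$ are independent standard normal.

Suppose first that $\sqrt d/n\ge\rho_L^2/L^2$. Apply Lemma A.4(ii) with $x=1/L$. Its alternatives have squared signal at least $\rho_L^2/(16L^3)$, which exceeds $\rho_L^2/L^6$ for large $n$. Their mixture has $\chi^2$ divergence $o(1)$ from $P_0^{\otimes n}$. So for these $n$ the errors of every test sum to at least $1-o(1)$.

Now suppose that $\sqrt d/n<\rho_L^2/L^2$. The second term of $\rho_L^2$ is then at least $\rho_L^2/2$, and consequently $s\ge\sqrt d$. Set

$$N=\lfloor q/3\rfloor,\qquad d_0=d\wedge(n-1),\qquad s_0=\big\lfloor\min\{\sqrt{d_0}/L,\ n/s\}\big\rfloor.$$

For large $n$, $s_0\ge1$. Assumption BPC applies to $\mathrm{BPC}(N,d_0,s,s_0)$. We convert an instance of this problem into a regression sample.

*Step 1: adding a known planted column.* Draw a uniform vector $z\in\{\pm1\}^q$. With probability $1-o(1)$ it has at least $N$ positive entries. Place the $N$ input rows at uniformly chosen distinct positive positions. Fill the other rows with independent uniform signs, and append $z$ as the last column.

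Under the null hypothesis, the resulting $q\times(d_0+1)$ matrix is within $o(1)$ of uniform in total variation.

Under the alternative, it is within $o(1)$ of the following model. Choose uniform sets $S\subset[q]$ and $S_0\subset[d_0]$ of sizes $s$ and $s_0$. Set the entries in $S\times(S_0\cup\{d_0+1\})$ to $+1$, and let all other entries be independent and uniform.

To see this, note that in both constructions $S$ is uniform among the $s$-subsets of positive positions, given $z$. It suffices to compare the two laws of $z$. Their $\chi^2$ divergence is $\mathbb E2^J-1$, where $J$ is the overlap of two independent copies of $S$. By (3.6),

$$\Pr(J\ge t)\le\binom st(s/q)^t\le p^{-\nu t},\qquad t=1,2,\dots,\tag{A.8}$$

so this divergence tends to zero.

*Step 2: Gaussian entries.* Let $\phi$ be the standard normal density, and put

$$\mu=\frac1{10\sqrt L},\qquad f(x)=\min\{e^{\mu x-\mu^2/2}-1,\ 1\}.$$

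Independently replace each sign $\pm1$ by a draw from the density $f_\pm$ proportional to $\phi(1\pm f)$. Rejection sampling does this in polynomial time, with total failure probability $o(1)$. We have

$$\delta_0:=-\int\phi f\le\Pr\{N(\mu,1)>\mu^{-1}\log2\}\le p^{-18}.$$

Moreover,

$$\|f_+-\phi(\cdot-\mu)\|_1\le2\delta_0,\qquad\|\tfrac12(f_++f_-)-\phi\|_1\le\delta_0.$$

There are at most $p^2$ entries. Up to total variation $o(1)$, we thus obtain a matrix $G$ with independent normal entries of variance one, given the planted sets. Planted entries have mean $\mu$, and all others have mean zero.

*Step 3: the sample.* Draw $(W_i,Y_i)_{i\le n}$ with independent standard normal coordinates. Let $U\in\mathbb R^{n\times(d_0+1)}$ have as its $i$th row the first $d_0$ coordinates of $W_i$, followed by $Y_i$. With probability $1-o(1)$, $\|U\|\le3\sqrt n$. On this event, let $Z_1,\dots,Z_n$ be the rows of

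$$\frac{UG^\top}{3\sqrt n}+\Big(I-\frac{UU^\top}{9n}\Big)^{1/2}\Xi,$$

where $\Xi$ is an independent $n\times q$ standard normal matrix. Given $U$ and the planted sets, the columns of this matrix are independent normal vectors with covariance $I_n$.

Under the null hypothesis, the output is therefore within $o(1)$ of $P_0^{\otimes n}$. Under the alternative, it is within $o(1)$ of a mixture of $n$-samples from the laws of Lemma A.3, with

$$\theta=0,\qquad v=\frac{\mathbf 1_S}{\sqrt s},\qquad u=\frac{\mathbf 1_{S_0}}{\sqrt{s_0}},\qquad\tau=\frac\mu3\sqrt{\frac sn},\qquad\sigma=\tau\sqrt{s_0}\le\frac12.$$

*Step 4: the separation.* By the choice of $s_0$,

$$\sigma^2\tau^2\ge cL^{-3}\frac sn\min\Big\{1,\frac{s\sqrt{d_0}}n\Big\}\ge c'L^{-3}\frac sn\min\Big\{1,\frac{s\sqrt d}n\Big\}\ge c''L^{-9/2}\rho_L^2.$$

For $d\ge n$, the middle inequality uses $s\ge\sqrt d$. The last inequality uses $d\ge L$ and the dominance of the second term of $\rho_L^2$. By Lemma A.3, the alternatives lie in $\mathcal P_1(\rho_L/L^3)$ for large $n$.

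A polynomial-time group test applied to the output is thus a polynomial-time test for BPC, whose error sum exceeds that of the group test by at most $o(1)$. Assumption BPC gives the conclusion. ∎

**The proof of Theorem 3.4.** The null law is $P_0$. Let $\mathcal L$ be the likelihood ratio of the mixture to $P_0^{\otimes n}$. Let $\mathcal L_{\le D}$ be its orthogonal projection in $L^2(P_0^{\otimes n})$ onto statistics of nuisance degree at most $D$. By the Cauchy–Schwarz inequality, it suffices to bound $\mathbb E_0\mathcal L_{\le D}^2-1$ by $\delta^2$, and to do the same for $\mathbb E_0\mathcal L^2-1$ when $D=k$.

If $\sqrt d/n\ge\rho_D^2/2$, use Lemma A.4(ii) with a small constant $x$. Otherwise use Lemma A.4(i) with

$$\tau^2=\frac{c_*k}n,\qquad\sigma^2=c_*\min\Big\{1,\frac kn\sqrt{1+\frac dD}\Big\},\qquad c_*=\frac\nu{12}.$$

The signal is at least $\sigma\tau/5\ge c\rho_D$. Let $J$, $V$ and $\Upsilon$ be as in Lemma A.4.

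For $1\le j\le D$, Khintchine's inequality gives $(\mathbb E|V|^j)^{1/j}\le\min\{1,\sqrt{D/d}\}$. Hence

$$(\mathbb E|\sigma^2V+\tau^2|^j)^{1/j}\le3c_*k/n.$$

Since $j\le n$, we also have $\binom{n+j-1}j\le(2n)^j/j!$. The variables $J$ and $V$ are independent, so (A.8) gives

$$\mathbb E_0\mathcal L_{\le D}^2-1\le\sum_{j\ge1}\frac{(6c_*L)^j\,\mathbb EJ^j}{j!}=\mathbb Ep^{6c_*J}-1\le\sum_{t\ge1}p^{-\nu t/2}=o(1).$$

Now let $D=k$. Since $|\Upsilon|\le1/2$, we have $\mathbb E_0\mathcal L^2\le\mathbb Ee^{2n|\Upsilon|}$. On $\{J=t\}$,

$$2n|\Upsilon|\le2c_*Lt+y|V|,\qquad y=2c_*Lt\sqrt{1+d/k}.$$

Also $\mathbb Ee^{y|V|}\le2\exp[\min\{y,y^2/(2d)\}]$. If $d\le k$, then $y\le3c_*Lt$. If $d>k$, then $t\le s$ gives

$$\frac{y^2}{2d}\le\frac{4c_*^2L^2t^2}k\le c_*Lt.$$

The event $\{J=0\}$ contributes at most one to $\mathbb E_0\mathcal L^2$. Therefore

$$\mathbb E_0\mathcal L^2-1\le2\sum_{t\ge1}p^{(6c_*-\nu)t}=o(1).\qquad∎$$

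### A.2 Some technical lemmas

**Lemma A.1.** *Let $w^*$ attain $\Phi(R)$. For any $R'$, put $g_{vv'}=v^\top(R'R'^\top-RR^\top)v'$. Then*

$$e^{\Phi(R')}\le e^{\Phi(R)}\sum_{v,v'}w^*_{vv'}e^{\eta g_{vv'}}.$$

*Proof.* Let $f$ be the objective in (2.4) at $R$. The convex set $\mathcal W$ contains the positive vector $\pi$, and entropy has infinite slope at zero. So $w^*$ is positive. First-order optimality gives, for $w\in\mathcal W$,

$$f(w)=f(w^*)+\langle\nabla f(w^*),w-w^*\rangle-\mathrm{KL}(w\|w^*)\le\Phi(R)-\mathrm{KL}(w\|w^*).$$

The objective at $R'$ is $f(w)+\eta\langle w,g\rangle$. By Jensen's inequality,

$$\eta\langle w,g\rangle-\mathrm{KL}(w\|w^*)\le\log\sum_{v,v'}w^*_{vv'}e^{\eta g_{vv'}}.\qquad∎$$

**Lemma A.2.** *Assume (C1). Fix $h$ with $|h|\le1/2$, and suppose that $\beta_h=(b,\gamma)$ with $\|\gamma\|_0\le s$. Put $\Delta=\gamma-\hat\gamma$, $x=(b,\Delta)$ and $a_0=\Sigma_Wx$. If $C_1$ is large, $c_0$ is then small, and $k\le c_0n$, then with probability at least $1-\alpha/4$,*

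$$\|a_0\|+\|\Delta\|\le C(\|b\|+\sqrt{k/n}),\qquad\|b\|\le C(\|a_0\|+\sqrt{k/n}).$$

*Proof.* Let $\mathbb E_m$ denote the average over $I_2$, and let $\mathbb E$ integrate over a new observation. The variable $r_0=h(Y)-Z^\top\gamma$ has bounded sub-Gaussian norm. Bernstein's inequality and a union bound give

$$\|(\mathbb E_m-\mathbb E)(Zr_0)\|_\infty\le\lambda/2$$

with probability at least $1-2/p$.

Let $\ell_0=\lfloor cn/L\rfloor\ge1$ for a small $c=c(K)$. Bernstein's inequality over nets shows that, with probability at least $1-2e^{-c'n}$,

$$|y^\top\{(\mathbb E_m-\mathbb E)ZZ^\top\}y'|\le(8K^2)^{-1}$$

for all $\ell_0$-sparse unit vectors $y,y'$. Sort the entries of $\Delta$ by magnitude and split them into blocks of size $\ell_0$. The block norms sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt{\ell_0}$. Thus

$$|(\mathbb E_m-\mathbb E)(Z^\top\Delta)^2|\le\frac{\|\Delta\|^2}{4K^2}+\frac{CL}n\|\Delta\|_1^2.$$

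Comparing the Lasso objective with its value at zero gives $\lambda\|\hat\gamma\|_1\le1/8$. Since $\|\gamma\|_1\le K\sqrt s/2$, we have $\lambda\|\Delta\|_1\le1$ for small $c_0$. For large $C_1$, the last term of the display is therefore at most $\lambda\|\Delta\|_1/2$.

Put $r=r_0+Z^\top\Delta$. The optimality conditions of the Lasso give

$$\Delta^\top\mathbb E_m(Zr)\le\lambda(\|\gamma\|_1-\|\hat\gamma\|_1)\le2\lambda\sqrt s\|\Delta\|-\lambda\|\Delta\|_1.$$

Combining these bounds,

$$\Delta^\top\mathbb E(Zr)\le2\lambda\sqrt s\|\Delta\|+\frac{\|\Delta\|^2}{4K^2}\le\frac{\|\Delta\|^2}{2K^2}+\frac{Ck}n.$$

By the definition of $\beta_h$, $\mathbb E(Xr)=\Sigma x$. So $x^\top\Sigma x=b^\top a_0+\Delta^\top\mathbb E(Zr)$, and

$$\frac{\|x\|^2}{2K^2}\le\|b\|\,\|a_0\|+\frac{Ck}n.$$

The first assertion follows from $\|a_0\|\le K^2\|x\|$, and the second from $\|b\|\le\|x\|$. ∎

**Lemma A.3.** *Let $u\in\mathbb R^d$ and $v\in\mathbb R^q$ be unit vectors with $\|v\|_0\le s$. Let $0<\sigma,\tau\le1/2$ and $\theta\in\{0,\sigma^2+\tau^2\}$. Take independent $W\sim N(0,I_d)$, $Y\sim N(0,1)$ and $\xi\sim N(0,I_q-\theta vv^\top)$, and set*

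$$Z=v(\sigma u^\top W+\tau Y)+\xi.$$

*Then $(X,Y)$ follows a Gaussian linear model in $\mathcal P_1(\sigma\tau/5)$.*

*Proof.* The covariance of $X$ is the identity outside the plane spanned by $(u,0)$ and $(0,v)$. On that plane it equals

$$\begin{pmatrix}1&\sigma\\\sigma&1-\theta+\sigma^2+\tau^2\end{pmatrix}.$$

Its eigenvalues lie in $[1/2,2]$, so (C1) holds for $K\ge3$. Completing the square in the joint density shows that $Y$ follows a Gaussian linear model with

$$\beta=\frac{\tau}{1-\theta+\tau^2}(-\sigma u,\ v).$$

Thus (C2) holds. Finally, $\mathbb E(X\mid Y)=Y\,\mathbb E(XY)$ and $\mathbb E\{YF(Y)\}=1/(2\sqrt\pi)$. Hence $\beta_F=\beta/(2\sqrt\pi)$, and $\|\beta_{F,\mathcal G}\|\ge\sigma\tau/5$. ∎

**Lemma A.4.** *Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Independently, let $S$ be a uniform $s$-subset of $[q]$, and put $v=\mathbf 1_S/\sqrt s$. For independent copies $u',S'$, put $V=u^\top u'$ and $J=|S\cap S'|$.*

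*(i) Mix $n$-samples from the laws of Lemma A.3 over $(u,v)$, with $\theta=\sigma^2+\tau^2$. With $\Upsilon=(J/s)(\sigma^2V+\tau^2)$,*

$$\mathbb E_0\mathcal L_{\le D}^2=\sum_{0\le j\le D}\binom{n+j-1}j\mathbb E\Upsilon^j,\qquad\mathbb E_0\mathcal L^2=\mathbb E(1-\Upsilon)^{-n}.$$

*(ii) Let $d\le n^2$, $0<x\le1/4$ and $\tau^2=x\sqrt d/n$. Take $X\sim N(0,I_p)$ and $Y=\tau u^\top W+\sqrt{1-\tau^2}\,\epsilon$, with an independent standard normal $\epsilon$. These laws lie in $\mathcal P_1(\tau/4)$. The mixture of their $n$-samples satisfies $\mathbb E_0\mathcal L^2\le1+Cx$ for an absolute constant $C$.*

*Proof.* (i) Under each alternative, $Z$ and $(W,Y)$ are standard normal vectors. They depend on each other only through $v^\top Z$ and $(\sigma u^\top W+\tau Y)/\sqrt\theta$, whose correlation is $\sqrt\theta$. By Mehler's formula, the likelihood ratio of one observation is

$$\sum_{j\ge0}\theta^{j/2}\,\mathsf h_j(v^\top Z)\,\mathsf h_j\Big(\frac{\sigma u^\top W+\tau Y}{\sqrt\theta}\Big),$$

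where $\mathsf h_j$ are the orthonormal Hermite polynomials. For unit vectors $v,v'$,

$$\mathbb E_0\{\mathsf h_j(v^\top Z)\mathsf h_{j'}(v'^\top Z)\}=\mathbf 1\{j=j'\}(v^\top v')^j.$$

So the $j$th terms for two draws from the prior have inner product $\Upsilon^j$, and terms of different orders are orthogonal.

For $n$ observations, multiply these expansions. Projection onto nuisance degree at most $D$ keeps exactly the multi-indices of total degree at most $D$. There are $\binom{n+j-1}j$ multi-indices of total degree $j$. This proves the first formula, and summing over all $j$ proves the second.

(ii) As in Lemma A.3, $\beta_F=\beta/(2\sqrt\pi)$, which gives the signal bound. Mehler's formula for the pair $(u^\top W,Y)$ gives

$$\mathbb E_0\mathcal L^2=\mathbb E(1-\tau^2V)^{-n}\le\mathbb Ee^{2x\sqrt d|V|}\le1+Cx,$$

because $\sqrt d\,V$ has bounded sub-Gaussian norm. ∎
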